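\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eqd}{\overset{d}{=}}

\title{A Parity Dichotomy for Equivariant Conformal Prediction\\ with Log-Concave Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant conformal prediction (eCP) averages a pretrained model over a symmetry group before calibration. Its known guarantee is an increasing convex ordering of the scores, which does not control the size of the set at the coverage level actually used. We settle the fixed-level question for log-concave, isotropic residuals with arbitrary dependence along the orbit. The answer is determined by the algebra of the group. If a compact Lie group has no quotient of odd prime order, then eCP stochastically shrinks the conformal set at every level, sample size and horizon, and for every norm. If it has such a quotient, then eCP can enlarge the expected volume at any prescribed miscoverage rate $\alpha\ge 2/(n+1)$, and no nonlinear pooling of the orbit repairs this. For every group we identify the best weighted average that never hurts. For planar rotations, the average over $m$ equally spaced angles never hurts if and only if $m$ is a power of two.
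\end{abstract}

\section{Introduction}

Split conformal prediction (CP) turns a pretrained model and a calibration sample into a prediction set with finite-sample coverage \cite{vovk,lei}. A planner that treats this set as an obstacle \cite{lindemann} fixes one miscoverage rate $\alpha$ and pays for the size of the set at that rate. A post-hoc change to the model is therefore useful to the planner if it lowers one specified quantile of the error.

Symmetry suggests such a change: query the model on transformed inputs, undo the transformations, and average. The effect of averaging on convex risks is well understood \cite{chen,elesedy,zhou}, and so is the number of queries needed to approximate the average in mean square \cite{tahmasebi}. Within conformal inference, symmetry has been used to extend validity to structured data and to geometric shifts \cite{symmpi,shen,cp2}. Test-time augmentation has also been observed to reduce set sizes in classification \cite{shanmugam}.

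Our starting point is the equivariant conformal prediction (eCP) of Bousias, Lindemann and Pappas \cite{ecp}. They prove that group averaging decreases the score in increasing convex order, which compares averages of quantiles over all levels above a given one. They point out that individual quantiles cannot be compared without further assumptions. Their experiments suggest more than their theory gives: the radius at a fixed level typically falls along the chain of groups $\{e\}\subset C_4\subset C_8\subset\mathrm{SO}(2)$.

The comparison of all quantiles of all norms is the classical \emph{peakedness} order \cite{sherman}, and its classical hypotheses are log-concavity and central symmetry. Proschan \cite{proschan} showed that averaging independent copies of such a variable increases peakedness, and Olkin and Tong \cite{olkin} treated vectors. Extensions to dependent variables rely on Schur-concavity or on invariance under suitable reflections \cite{chan,eaton,dharma}. These results do not cover eCP. The errors along an orbit share one label and one network, and their joint law is invariant only under shifts of the group, not under arbitrary permutations.

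In this work we determine when shift invariance is enough. The criterion is that the group be topologically generated by its elements of order $2,4,8,\dots$, or equivalently that it have no quotient of odd prime order. Convex risks do not detect this distinction, since Jensen's inequality holds for every group.

\noindent\textbf{Contributions}: For log-concave, isotropic residuals we prove the following.
\begin{enumerate}
\item For groups with no odd quotient, the eCP set is stochastically smaller than the CP set at every level and sample size. Its expected volume is strictly smaller unless the model is already equivariant (Theorems \ref{thm:peak} and \ref{thm:main}).
\item For every other group the conclusion fails, even for linear models and bounded data (Theorem \ref{thm:main}).
\item We identify the best weighted average that never hurts, and show that no pooling rule other than the mean can have this property (Theorems \ref{thm:weights} and \ref{thm:pool}).
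\item For planar rotations we prove the ranking suggested in \cite{ecp}, and show that finite implementations must use dyadic angles to keep the guarantee (Corollary \ref{cor:rot}).
\end{enumerate}

\section{Preliminaries}

\subsection{Groups \& Odd Quotients}
Throughout, $G$ is a compact Lie group, possibly finite, with identity $e$. The Haar probability measure of a closed subgroup $H$ is $\mu_H$, and $C_m$ is the cyclic group of order $m$. The convolution $\pi*\nu$ is the law of $hg$ for independent $h\sim\pi$ and $g\sim\nu$. We use standard facts on compact Lie groups from \cite{brocker}.

\begin{definition}
The group $G$ \emph{has an odd quotient} if there is a continuous homomorphism from $G$ onto $C_p$ for some odd prime $p$. We write $N$ for the closed subgroup generated by the elements of $G$ whose order is a power of two.
\end{definition}

\begin{lemma}\label{lem:group}
The subgroup $N$ is open, normal and of odd index. Every subgroup $G'\supsetneq N$ has a homomorphism onto some $C_p$, with $p$ an odd prime, that is trivial on $N$. In particular, $G$ has no odd quotient if and only if $N=G$.
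\end{lemma}

Connected groups, orthogonal groups, dihedral groups, symmetric groups and finite $2$-groups have no odd quotient. The rotation group of the tetrahedron has one, and so does $C_m$ unless $m$ is a power of two. Odd quotients also arise as an obstruction in the study of exactly uniform random products in finite groups \cite{amir}.

Labels are trajectories in $\R^d=(\R^\ell)^T$, where $T$ is the \emph{horizon}. We fix any continuous orthogonal representation of $G$ on $\R^\ell$, possibly trivial, and let $\psi_g$ apply it at each of the $T$ steps. Put $\Gamma=\{\pm\psi_g:g\in G\}$. A norm $\|\cdot\|$ on $\R^d$ is \emph{invariant} if every $\psi_g$ preserves it. The Euclidean norm is $|\cdot|$.

\subsection{Conformal Prediction}
Let $(X_i,Y_i)_{i=1}^{n+1}$ be independent copies of $(X,Y)$. Let $\alpha\in[\frac1{n+1},1)$ and $k=\lceil(n+1)(1-\alpha)\rceil$, so that $1\le k\le n$. For a predictor $f$ and a norm $\|\cdot\|$, let $q$ be the $k$th smallest of the scores $\|f(X_i)-Y_i\|$, $i\le n$. The set
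\[
C^f_{1-\alpha}(x)=\{y:\|f(x)-y\|\le q\}
\]
satisfies $P(Y_{n+1}\in C^f_{1-\alpha}(X_{n+1}))\ge1-\alpha$. This holds for every predictor below, so only volumes need to be compared.

Let $\kappa$ be the volume of the unit ball, $\xi=f(X)-Y$, $F_\xi(r)=P(\|\xi\|\le r)$ and $B(t)=P(\mathrm{Bin}(n,t)\ge k)$. The polynomial $B$ has $B'>0$ on $(0,1)$. The law of an order statistic gives (cf.\ \cite{dhillon})
\begin{align}
P\big(\Vol(C^f_{1-\alpha})\le\kappa r^d\big)&=B(F_\xi(r)),\label{eq:law}\\
\V(\xi):=\E\big[\Vol(C^f_{1-\alpha})\big]&=\kappa d\int_0^\infty r^{d-1}\big(1-B(F_\xi(r))\big)\,dr.\label{eq:vol}
\end{align}

\subsection{Log-Concavity \& Peakedness}
A law $Q$ on a Euclidean space is \emph{log-concave} if $Q(tA+(1-t)A')\ge Q(A)^tQ(A')^{1-t}$ for compact $A,A'$ and $0<t<1$. A law with a density is log-concave exactly when the density has a log-concave version. The class is closed under products, linear images and weak limits \cite{borell}. Anderson's inequality \cite{anderson} states that if $\xi\eqd-\xi$ is log-concave and $K=-K$ is closed and convex, then $P(\xi+y\in K)\le P(\xi\in K)$ for every $y$.

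\begin{definition}[Peakedness]
We write $\xi\succeq\xi'$ if $P(\xi\in K)\ge P(\xi'\in K)$ for every closed convex set $K=-K$.
\end{definition}

By \eqref{eq:law}, a more peaked residual gives a stochastically smaller conformal set for all norms, all $n$ and all $\alpha$.

\section{Peakedness of Symmetrized Predictors}

A \emph{problem} consists of a horizon, an input space with a measurable action $\phi$ of $G$, a pair $(X,Y)$ with $(\phi_gX,\psi_gY)\eqd(X,Y)$ for all $g$, and a measurable predictor $f$. We require the orbit predictions
\[
\Pi_x(g)=\psi_gf(\phi_{g^{-1}}x)
\]
to be continuous in $g$. For a probability measure $\nu$ on $G$, let $f^\nu(x)=\int\Pi_x\,d\nu$. Thus CP uses $f=f^{\delta_e}$ and eCP uses $f^G:=f^{\mu_G}$.

\begin{definition}[Residual field]
The \emph{residual field} is the random element $R(g)=\Pi_X(g)-Y$ of $C(G,\R^d)$. The residual of $f^\nu$ is $R_\nu=\int R\,d\nu$. A field is \emph{stationary} if $R(h\,\cdot)\eqd R$ for all $h\in G$.
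\end{definition}

\begin{assumption}[Log-concavity]\label{as:lc}
Every vector $(R(g_1),\dots,R(g_m))$ has a log-concave law.
\end{assumption}

\begin{assumption}[Isotropy]\label{as:iso}
As fields, $\gamma R\eqd R$ for every $\gamma\in\Gamma$.
\end{assumption}

A problem that satisfies both assumptions is called \emph{regular}. No independence along the orbit is assumed. When the labels are invariant, that is $\psi_g=\mathrm{id}$, isotropy only says that $R\eqd-R$.

\begin{lemma}\label{lem:field}
Under Assumption \ref{as:iso} the residual field is stationary. Conversely, every stationary isotropic random element of $C(G,\R^d)$ is the residual field of a problem with a linear predictor, in which $(X,Y)$ is a linear function of the field.
\end{lemma}

Neither assumption can simply be dropped from the results below. For the first, take $G=C_2$, $d=1$, and two independent symmetric stable residuals of index $\beta<1$. Averaging multiplies every quantile of the score by $2^{1/\beta-1}>1$. For the second, take $G=\mathrm{SO}(2)$, $X$ uniform on the unit disc, $Y=0$ and $f(x)=\mathrm{diag}(1+\varepsilon,1-\varepsilon)x$. Then $f^G(x)=x$, and for $0<r\le1-\varepsilon$ we have $P(|f(X)|\le r)=r^2/(1-\varepsilon^2)>P(|f^G(X)|\le r)$.

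The basic step finds an exchangeable pair of partial averages inside a stationary field. The comparison of such a pair with its midpoint is the classical use of Anderson's inequality \cite{olkin,eaton,dharma}.

\begin{lemma}[Doubling]\label{lem:double}
Let $R\eqd-R$ be a stationary log-concave field. If $\delta_{h^2}*\nu=\nu$, then $R_{(\nu+\delta_h*\nu)/2}\succeq R_\nu$.
\end{lemma}

\begin{theorem}[Peakedness of group averages]\label{thm:peak}
Let $R\eqd-R$ be a stationary log-concave field. For every probability measure $\nu$ on $G$,
\[
R_{\mu_N*\nu}\succeq R_\nu .
\]
In particular, if $G$ has no odd quotient, then $R_{\mu_G}\succeq R_\nu$ for every $\nu$.
\end{theorem}

The conclusion extends to heteroscedastic, heavy-tailed and biased errors.

\begin{cor}\label{cor:mix}
Let $G$ have no odd quotient, and let $R=R^0+D$ with $\int D\,d\mu_G=0$. Suppose that, given some random variable $\Theta$, the field $R^0$ is stationary, log-concave, centrally symmetric and independent of $D$. Then $R_{\mu_G}\succeq R_\nu$ for every $\nu$.
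\end{cor}

This covers centered stationary Gaussian fields whose covariance depends on the scene, and hence also Student fields. For finite $G$ it covers every even, shift-invariant, quasi-concave joint density, since such a density is a mixture of the uniform laws on its level sets. For planar rotations, the choice $D(g)=\psi_gb$ allows the model a fixed drift $b$.

\section{Shrinkage of Conformal Sets at a Fixed Level}

Our main result shows that the restriction on the group in Theorem \ref{thm:peak} is necessary.

\begin{theorem}[Parity dichotomy]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $G$ has no odd quotient. In every regular problem, for every norm, every $n$ and every $\alpha\in[\frac1{n+1},1)$,
\[
P\big(\Vol(C^{f^G}_{1-\alpha})>v\big)\le P\big(\Vol(C^{f}_{1-\alpha})>v\big)\qquad\forall v\ge0 .
\]
Moreover, $\E[\Vol(C^{f^G}_{1-\alpha})]<\E[\Vol(C^{f}_{1-\alpha})]$ unless $\Pi_X$ is almost surely constant on $G$.
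\item[(b)] Suppose $G$ has a quotient $C_p$ with $p$ an odd prime, and let
\[
T\ge T_p:=2\big\lceil(p^2-p+1)/\ell\big\rceil .
\]
For every invariant norm, every $n$ and every $\alpha\in[\frac2{n+1},1)$, there is a regular problem of horizon $T$ in which
\[
\E\big[\Vol(C^{f^G}_{1-\alpha})\big]>\E\big[\Vol(C^{f}_{1-\alpha})\big].
\]
The predictor can be taken linear, and the data finite-dimensional, bounded and log-concave.
\end{enumerate}
\end{theorem}

The range of $\alpha$ in (b) is exactly the range $k<n$, and it cannot be enlarged. For $k=n$ the volume is an increasing convex function of each calibration score, so the ordering in \cite{ecp} already compares the expected volumes for every group.

\subsection{Weighted averages}
Call $\nu$ \emph{safe} if $R_\nu\succeq R(e)$ in every regular problem of every horizon. When $G$ has an odd quotient, the next result says how much of the symmetry can still be used.

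\begin{theorem}[Best safe average]\label{thm:weights}
Every safe $\nu$ is supported on a single coset of $N$. The measure $\mu_N$ is safe, and $R_{\mu_N}\succeq R_\nu$ for every safe $\nu$ and every regular problem.
\end{theorem}

For example, a finite group of odd order admits no safe averaging beyond a single query.

\subsection{Nonlinear pooling}
One might hope to avoid the obstruction by replacing the mean with a robust center.

\begin{definition}
A \emph{pooling rule} is a continuous map $\Phi:C(G,\R^d)\to\R^d$ with $\Phi(z(h\,\cdot))=\Phi(z)$ and $\Phi(\gamma z+y)=\gamma\Phi(z)+y$ for all $h\in G$, $\gamma\in\Gamma$ and $y\in\R^d$.
\end{definition}

The predictor $x\mapsto\Phi(\Pi_x)$ is equivariant and has residual $\Phi(R)$. Examples are the Haar mean, the center of the smallest enclosing Euclidean ball, and the smoothed geometric median $\arg\min_y\int\sqrt{1+|z-y|^2}\,d\mu_G$. For finite $G$ and invariant labels, coordinatewise medians and trimmed means are further examples.

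\begin{theorem}[Uniqueness of the mean]\label{thm:pool}
Let $\Phi$ be a pooling rule other than the Haar mean. For every invariant norm and all $1\le k\le n$, there is a regular problem with $\V(\Phi(R))>\V(R(e))$.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:pool} together give a complete classification. A pooling rule that never enlarges the expected volume in regular problems exists at every horizon if and only if $G$ has no odd quotient, and the rule is then eCP.

\section{Application to Planar Trajectory Prediction}

The experiments of \cite{ecp} have $\ell=2$ and $T=12$. They approximate $\mathrm{SO}(2)$ by the grids $C_4$ and $C_8$, or by random angles. The choice of angles matters even when the problem is regular for the full rotation group.

\begin{cor}\label{cor:rot}
Let $G=\mathrm{SO}(2)$.
\begin{enumerate}
\item[(a)] In every regular problem, $R_{\mu_G}\succeq R_{\mu_{C_{2m}}}\succeq R_{\mu_{C_m}}$ for all $m\ge1$.
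\item[(b)] Every safe, finitely supported $\nu$ is supported on a coset of some $C_{2^j}$.
\end{enumerate}
In particular, $\mu_{C_m}$ is safe if and only if $m$ is a power of two.
\end{cor}

Part (a) orders the conformal radii along $\{e\}\subset C_4\subset C_8\subset\mathrm{SO}(2)$ at every level. The SocialVAE results in \cite{ecp} follow this order on all six data sets at both reported levels, while some TUTR entries do not. We have not tested our assumptions on either model.

By part (b), almost every draw of two or more independent uniform angles is unsafe. The offending problem depends on the drawn angles. For such draws, and for grids of $3$, $6$ or $12$ angles, the proof uses $p=3$. Since $T_3=8$ in the plane, the failure already occurs at the standard twelve-step horizon.

\section{Future Work \& Limitations}

Coverage remains distribution-free, but the size guarantees need a shape assumption on the whole residual field, and they need exact invariance of the data. The counterexamples are perturbative. They decide whether a guarantee exists, and do not show that the loss is large in practice. We do not know the worst possible loss or the least horizon at which a loss occurs. We also leave open whether Monte Carlo averaging is safe on average over its random angles.

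\section*{APPENDIX I - Tilted Log-Concave Laws}

All counterexamples consist of an error $U$ shared by the orbit and a small fluctuation driven by a second vector $Z$. We couple the two almost as strongly as log-concavity permits, using the Schur complement condition familiar from \cite{brascamp}.

Fix a norm on $\R^d$, a Euclidean space $E$, and constants $\eta,M>0$. Let $a:E\to\R^d$ have Jacobian $Da$, and suppose that $a$ and $Da\,Da^{\top}$ are of class $C^2$. Define
\begin{equation}\label{eq:w}
w(u,z)=\exp\Big(-\tfrac12|z|^2+\langle u,a(z)\rangle-\tfrac12|Da(z)^{\top}u|^2-\tfrac\eta2|u|^2\Big).
\end{equation}
Let $(U,Z)$ have density $c_0w$ on $\{\|u\|\le\rho\}\times\{|z|\le M\}$, where $c_0$ is the normalizing constant.

\begin{lemma}\label{lem:tilt}
For all small $\rho>0$, the pair $(U,Z)$ is log-concave. Suppose $A$ and $\gamma$ are orthogonal maps of $E$ and $\R^d$, $\gamma$ preserves $\|\cdot\|$, and $a(Az)=\gamma a(z)$ for all $z$. Then $(\gamma U,AZ)\eqd(U,Z)$.
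\end{lemma}

For continuous $b:E\to\R^d$, put
\[
J_1^b(u)=\int_{|z|\le M}\langle\nabla_uw(u,z),b(z)\rangle\,dz,\qquad
J_2^b(u)=\int_{|z|\le M}b(z)^{\top}\nabla_u^2w(u,z)\,b(z)\,dz .
\]
These functions are continuous and do not depend on $\rho$.

\begin{lemma}\label{lem:expand}
Fix $\rho$ and $1\le k\le n$. There is a bounded function $\lambda$, positive on $\{\|u\|<\rho\}$ and zero elsewhere, such that for every continuous $b$, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:first}
\V(U+\varepsilon b(Z))=\V(U)+\varepsilon\int\lambda J_1^b\,du+O(\varepsilon^2).
\end{equation}
If $J_1^b\equiv0$ and $k<n$, then
\begin{equation}\label{eq:second}
\V(U+\varepsilon b(Z))=\V(U)-\frac{\varepsilon^2}2\int\lambda J_2^b\,du+O(\varepsilon^3).
\end{equation}
\end{lemma}

\section*{APPENDIX II - Fluctuations That Shrink the Conformal Set}

Let $p$ be an odd prime and $\zeta=e^{2\pi i/p}$. View $\C^s$ as a real Euclidean space with $\langle z,z'\rangle=\mathrm{Re}\sum_j\bar z_jz_j'$. Define
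\begin{equation}\label{eq:a}
H(z)=\Big(\sum_{j=1}^sz_j^2\Big)^{(p+1)/2},\qquad
a(z)=\nabla\,\mathrm{Re}\,H(z)-p\,\frac{\overline{H(z)}}{|z|^2}\,z,\qquad a(0)=0 .
\end{equation}
Parity enters here. Because $p$ is odd, $H$ is a polynomial, and $a$ can be both odd and unchanged by $z\mapsto\zeta z$.

\begin{lemma}\label{lem:a}
The maps $a$ and $Da\,Da^{\top}$ are of class $C^2$. We have $a(e^{i\theta}z)=e^{-ip\theta}a(z)$, and $a(Oz)=Oa(z)$ for every real orthogonal $s\times s$ matrix $O$. If $s>p^2-p$, then
\begin{equation}\label{eq:key}
\int_{\C^s}\Big(\langle z,a(z)\rangle^2-|Da(z)^{\top}z|^2\Big)e^{-|z|^2/2}\,dz>0 .
\end{equation}
\end{lemma}

For $T\ge T_p$, put $s=\ell T_p/2$, so that $s>p^2-p$. Embed $E=\C^s$ in $\R^d$ by placing the real parts in the first $T_p/2$ steps and the imaginary parts in the next $T_p/2$ steps. Each $\gamma\in\Gamma$ preserves $E$ and $E^\perp$, and acts on $E$ by a real orthogonal $s\times s$ matrix. We extend multiplication by $e^{i\theta}$ to $\R^d$ as the identity on $E^\perp$. This map commutes with $\Gamma$.

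\begin{lemma}\label{lem:pair}
Let $T\ge T_p$ and $1\le k<n$, and let the norm be invariant. There are a bounded log-concave pair $(U,Z)\in\R^d\times E$ and a constant $\beta>0$ such that:
\begin{enumerate}
\item[(i)] $(U,\zeta Z)\eqd(\gamma U,\gamma Z)\eqd(U,Z)$ for all $\gamma\in\Gamma$;
\item[(ii)] $\V(U+\varepsilon cZ)=\V(U)-\beta|c|^2\varepsilon^2+O(\varepsilon^3)$ for each $c\in\C$;
\item[(iii)] if the norm is Euclidean, $(e^{-ip\theta}U,e^{i\theta}Z)\eqd(U,Z)$ for all $\theta$.
\end{enumerate}
\end{lemma}

\section*{APPENDIX III - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:group}]
The generating set of $N$ is closed under conjugation, so $N$ is normal. Every element of the identity component lies in a torus, and the elements of $2$-power order are dense in a torus. Hence $N$ contains the identity component, so it is open and of finite index.

For $g\in G$, the closure of $\langle g\rangle$ is the product of a torus and a finite abelian group. The torus and the $2$-part of the finite factor lie in $N$. So $gN$ has odd order, and $|G/N|$ is odd by Cauchy's theorem.

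Finite groups of odd order are solvable, by the Feit--Thompson theorem \cite{feit}. Thus a nontrivial $G'/N$ maps onto some $C_p$ with $p$ odd. The resulting map on $G'$ is continuous because $N$ is open. Conversely, every continuous homomorphism $G\to C_p$ with $p$ odd is trivial on $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Replacing $(X,Y)$ by $(\phi_{h^{-1}}X,\psi_{h^{-1}}Y)$ turns $R(g)$ into $\psi_{h^{-1}}R(hg)$. Hence $R(h\,\cdot)\eqd\psi_hR\eqd R$.

For the converse, take the input space $C(G,\R^d)$ with $(\phi_hx)(g)=\psi_hx(h^{-1}g)$, and let $f(x)=x(e)$. Then $\Pi_x=x$. Set $X=R-R_{\mu_G}$ and $Y=-R_{\mu_G}$, so that the residual field is $R$. The pair $(\phi_hX,\psi_hY)$ arises by the same formulas from the field $\psi_hR(h^{-1}\cdot)\eqd R$. So the data law is invariant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:double}]
Let $\xi=R_\nu$ and $\xi'=R_{\delta_h*\nu}$. Approximating $\nu$ weakly by finitely supported measures shows that $(\xi,\xi')$ is log-concave. Replacing $R$ by $R(h\,\cdot)$ turns this pair into $(R_{\delta_h*\nu},R_{\delta_{h^2}*\nu})=(\xi',\xi)$. Put $U=(\xi+\xi')/2$ and $V=(\xi-\xi')/2$. Stationarity gives $(U,V)\eqd(U,-V)$, and central symmetry then gives $(U,V)\eqd(-U,V)$.

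Add $\sigma$ times an independent standard Gaussian vector to $(U,V)$. The result $(U_\sigma,V_\sigma)$ has a continuous log-concave density that is even in its first argument. Let $K=-K$ be closed and convex, and let $K_\delta$ be its closed $\delta$-neighborhood. Anderson's inequality, applied given $V_\sigma$, yields $P(U_\sigma+V_\sigma\in K_\delta)\le P(U_\sigma\in K_\delta)$. Therefore
\[
P(U+V\in K)\le\liminf_{\sigma\to0}P(U_\sigma+V_\sigma\in K_\delta)\le\limsup_{\sigma\to0}P(U_\sigma\in K_\delta)\le P(U\in K_\delta).
\]
Letting $\delta\downarrow0$ gives $U\succeq U+V=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peak}]
Let $h$ have order a power of two. Then $\mu_{\langle h\rangle}=\frac12(\mu_{\langle h^2\rangle}+\delta_h*\mu_{\langle h^2\rangle})$. Apply Lemma \ref{lem:double} to the measure $\mu_{\langle h^2\rangle}*\nu$ and use induction on the order of $h$. This gives
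\begin{equation}\label{eq:cyclic}
R_{\mu_{\langle h\rangle}*\nu}\succeq R_\nu\qquad\text{for every }\nu .
\end{equation}

We pass from these cyclic groups to $N$ by a compactness argument in the spirit of \cite{kawada}. Let $\mathcal S$ be the set of probability measures $\pi$ on $N$ such that $R_{\pi*\nu}\succeq R_\nu$ for every $\nu$. It contains $\delta_e$, and by \eqref{eq:cyclic} it is stable under $\pi\mapsto\mu_{\langle h\rangle}*\pi$. If $\pi_j\to\pi$ weakly, then $R_{\pi_j*\nu}\to R_{\pi*\nu}$ pathwise. For closed $K$ this implies $P(R_{\pi*\nu}\in K)\ge\limsup_jP(R_{\pi_j*\nu}\in K)$. Thus $\mathcal S$ is weakly closed, and hence compact.

Let $(v_j)$ be dense in the unit ball of $C(G,\R)$, and put $(\pi*v)(x)=\int v(g^{-1}x)\,d\pi(g)$. The functional
\[
\mathcal E(\pi)=\sum_{j\ge1}2^{-j}\|\pi*v_j\|_{L^2(\mu_G)}^2
\]
is weakly continuous by bounded convergence, so it has a minimizer $\pi$ on $\mathcal S$. Convolution by $\mu_{\langle h\rangle}$ is an orthogonal projection of $L^2(\mu_G)$. Minimality therefore forces $\mu_{\langle h\rangle}*\pi*v_j=\pi*v_j$ for all $j$. Both sides are continuous, and evaluating them at $e$ gives $\mu_{\langle h\rangle}*\pi=\pi$.

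So $\delta_h*\pi=\pi$ for every $h$ of $2$-power order. The stabilizer of $\pi$ is a closed subgroup, so it contains $N$. Hence $\pi=\mu_N$, and $\mu_N\in\mathcal S$. The last claim follows from Lemma \ref{lem:group} and $\mu_G*\nu=\mu_G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Given $\Theta$, Theorem \ref{thm:peak} and Anderson's inequality give $R_{\mu_G}=R^0_{\mu_G}\succeq R^0_\nu\succeq R^0_\nu+D_\nu=R_\nu$. Integrate over $\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
The function $-\log w$ is of class $C^2$. At $(0,z)$, its Hessian in the direction $(u',z')$ equals
\[
|z'|^2-2\langle u',Da(z)z'\rangle+|Da(z)^{\top}u'|^2+\eta|u'|^2=|z'-Da(z)^{\top}u'|^2+\eta|u'|^2 .
\]
This form is positive definite. By compactness, the Hessian stays positive definite on the convex set $\{\|u\|\le\rho\}\times\{|z|\le M\}$ when $\rho$ is small.

Differentiating $a(Az)=\gamma a(z)$ gives $Da(Az)^{\top}\gamma=A\,Da(z)^{\top}$. Hence $w(\gamma u,Az)=w(u,z)$. The domain and Lebesgue measure are also preserved.
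\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Let $L=\max_{|z|\le M}\|b(z)\|$ and $F_\varepsilon(r)=P(\|U+\varepsilon b(Z)\|\le r)$. We split the integral \eqref{eq:vol} at $\rho-\varepsilon L$.

For $r\ge\rho+\varepsilon L$, both $F_\varepsilon$ and $F_0$ equal $1$. For $|r-\rho|\le\varepsilon L$, both $1-F_\varepsilon(r)$ and $1-F_0(r)$ are at most $P(\|U\|>\rho-2\varepsilon L)$. This is $O(\varepsilon)$, because $U$ has a bounded density. Since $1-B(t)\le\binom n{k-1}(1-t)^{n-k+1}$, this range contributes $O(\varepsilon^{n-k+2})$. That is $O(\varepsilon^2)$ in all cases and $O(\varepsilon^3)$ when $k<n$.

For $r\le\rho-\varepsilon L$, the condition $\|y\|\le r$ implies $\|y-\varepsilon b(z)\|\le\rho$. Substituting $y=u+\varepsilon b(z)$ and expanding $w$ in its first argument gives, uniformly in $r$,
\begin{align*}
F_\varepsilon(r)&=c_0\int_{\|y\|\le r}\int_{|z|\le M}w(y-\varepsilon b(z),z)\,dz\,dy\\
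&=F_0(r)+c_0\int_{\|y\|\le r}\Big(-\varepsilon J_1^b(y)+\frac{\varepsilon^2}2J_2^b(y)\Big)dy+O(\varepsilon^3).
\end{align*}
Insert this in \eqref{eq:vol} and use $B(F_\varepsilon)=B(F_0)+B'(F_0)(F_\varepsilon-F_0)+O((F_\varepsilon-F_0)^2)$. Extending the integral of the leading correction from $\rho-\varepsilon L$ to $\rho$ causes an error of one higher order in $\varepsilon$. Fubini's theorem then gives \eqref{eq:first} and \eqref{eq:second} with
\[
\lambda(y)=c_0\kappa d\int_{\|y\|}^\rho r^{d-1}B'(F_0(r))\,dr\qquad(\|y\|<\rho).
\]
This is positive because $0<F_0<1$ on $(0,\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:a}]
The maps $a$ and $Da\,Da^{\top}$ are smooth away from $0$. They are positively homogeneous of degrees $p\ge3$ and $2p-2\ge4$, so they are of class $C^2$ everywhere.

Write $v=\mathrm{Re}\,H$. By the Cauchy--Riemann equations, $\nabla v=(\overline{\partial H/\partial z_j})_j$, the conjugate of a holomorphic map that is homogeneous of degree $p$. So both terms of $a$ acquire the factor $e^{-ip\theta}$ under $z\mapsto e^{i\theta}z$. The identity $H(Oz)=H(z)$ gives $a(Oz)=Oa(z)$.

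By Euler's identity, $\langle z,a\rangle=(p+1)v-pv=v$. Taking gradients gives $a+Da^{\top}z=\nabla v$. Hence
\[
|Da^{\top}z|^2=|\nabla v-a|^2=p^2\,|H|^2/|z|^2 .
\]
Let $z$ be standard Gaussian in $\R^{2s}$. Invariance under $z\mapsto e^{i\theta}z$ gives $\E H^2=0$, so $\E v^2=\frac12\E|H|^2$. The radius and direction of $z$ are independent, and $\E|z|^{2p+2}=(2s+2p)\,\E|z|^{2p}$. Since $|H|^2$ is homogeneous of degree $2p+2$, it follows that
\[
\E\big[\langle z,a\rangle^2-|Da^{\top}z|^2\big]=\frac12\Big(1-\frac{p^2}{s+p}\Big)\E|H|^2 .
\]
This is positive when $s>p^2-p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Use \eqref{eq:w} with the map $a:E\to E\subset\R^d$ of \eqref{eq:a}. Write $J_1^c$ and $J_2^c$ for the integrals belonging to $b(z)=cz$. Then
\[
J_2^1(0)=\int_{|z|\le M}\big(\langle z,a\rangle^2-|Da^{\top}z|^2-\eta|z|^2\big)e^{-|z|^2/2}\,dz .
\]
By \eqref{eq:key}, we can choose $M$ large and $\eta$ small so that this is positive. Next choose $\rho$ so small that $(U,Z)$ is log-concave and $J_2^1>0$ on $\{\|u\|\le\rho\}$. Claims (i) and (iii) follow from Lemmas \ref{lem:tilt} and \ref{lem:a}.

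For fixed $u$, the maps $c\mapsto J_1^c(u)$ and $c\mapsto J_2^c(u)$ are a linear form and a quadratic form on $\C=\R^2$. Both are invariant under $c\mapsto\zeta c$, because $w(u,\zeta z)=w(u,z)$. A rotation of order at least three fixes no nonzero linear form, and fixes only the quadratic forms proportional to $|c|^2$. Thus $J_1^c=0$ and $J_2^c=|c|^2J_2^1$. Now \eqref{eq:second} gives (ii) with $\beta=\frac12\int\lambda J_2^1\,du>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The stochastic ordering follows from Theorem \ref{thm:peak} with $\nu=\delta_e$, Lemma \ref{lem:field} and \eqref{eq:law}. Both expected volumes are finite, since log-concave laws have all moments.

For strictness, let $S\subset C(G,\R^d)$ be the support of $R$. It is closed, centrally symmetric and shift-invariant. It is also convex. Indeed, let $\mathcal B_z$ be the closed sup-norm ball of a fixed radius about $z$. Applying Assumption \ref{as:lc} to the first $m$ terms of a dense sequence in $G$ and letting $m\to\infty$ gives
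\[
P(R\in\mathcal B_{(z+z')/2})^2\ge P(R\in\mathcal B_z)\,P(R\in\mathcal B_{z'}).
\]

Suppose $\Pi_X$ is not almost surely constant. Then $S$ contains a nonconstant field $z$. The constant field $\bar z=\int z\,d\mu_G$ is an average of shifts of $z$, so it lies in $S$. Hence $S$ contains $(z-\bar z)/2$, a nonzero field of mean zero. The open condition $\|R_{\mu_G}\|<\int\|R\|\,d\mu_G$ therefore has positive probability. The weak inequality always holds, so stationarity gives $\E\|R_{\mu_G}\|<\E\|R(e)\|$. The two ordered distribution functions thus differ on a set of positive length, and \eqref{eq:vol} gives the strict inequality.

(b) Let $\chi$ be a continuous homomorphism from $G$ onto the $p$th roots of unity. With $(U,Z)$ from Lemma \ref{lem:pair}, set
\[
R(g)=U+\varepsilon\chi(g)Z .
\]
This field is log-concave, and it is stationary and isotropic by (i). It takes values in a bounded subset of a finite-dimensional invariant space. Lemma \ref{lem:field} realizes it in a regular problem of the stated kind. We have $R_{\mu_G}=U$ and $R(e)=U+\varepsilon Z$. By (ii), $\V(R(e))<\V(R_{\mu_G})$ for small $\varepsilon$.
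\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Suppose $\nu$ is not supported on one coset of $N$. A left translation of $\nu$ does not change the law of $R_\nu$, so we may assume $e\in\operatorname{supp}\nu$. Let $G'\supsetneq N$ be generated by $N$ and $\operatorname{supp}\nu$. Lemma \ref{lem:group} gives an odd prime $p$ and a homomorphism $\chi$ from $G'$ onto the $p$th roots of unity that is trivial on $N$. The map $\chi$ is locally constant and takes at least two values on $\operatorname{supp}\nu$. So $c=\int\chi\,d\nu$ has $|c|<1$.

Let $t_1=e,t_2,\dots,t_m$ represent the left cosets of $G'$, which are open. Take $T=T_p$, the Euclidean norm, any $1\le k<n$, and independent copies $(U_j,Z_j)$ of the pair in Lemma \ref{lem:pair}. Define
\[
R(t_jg)=U_j+\varepsilon\chi(g)Z_j\qquad(g\in G').
\]
A left shift permutes the copies and multiplies each $Z_j$ by a power of $\zeta$. Thus $R$ is stationary. It is also log-concave and isotropic, so it comes from a regular problem. Here $R_\nu=U_1+\varepsilon cZ_1$ and $R(e)=U_1+\varepsilon Z_1$. By (ii),
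\[
\V(R_\nu)-\V(R(e))=\beta(1-|c|^2)\varepsilon^2+O(\varepsilon^3),
\]
which is positive for small $\varepsilon$. So $\nu$ is not safe.

Theorem \ref{thm:peak} shows that $\mu_N$ is safe. If $\nu$ is supported on $tN$, then $\mu_N*\nu=\delta_t*\mu_N$ by normality. Hence $R_{\mu_N}\eqd R_{\mu_N*\nu}\succeq R_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
Since $\Phi(z)=\bar z+\Phi(z-\bar z)$, the map $\Phi$ is nonzero on some field of mean zero. By continuity and the Peter--Weyl theorem, there is a finite-dimensional shift-invariant space $E_0\subset C(G,\R)$ of mean-zero functions such that $\Phi$ does not vanish identically on $E=E_0\otimes\R^d$. Give $E$ the $L^2(\mu_G)$ inner product, so that shifts and $\Gamma$ act orthogonally.

Choose $M$ with $\int_{|z|\le M}|\Phi|^2e^{-|z|^2/2}dz>0$. Let $a$ be the convolution of $\Phi|_E$ with a smooth, compactly supported, radial probability density. Then $a$ is smooth, shift-invariant and $\Gamma$-equivariant. Use \eqref{eq:w} with $\eta=1$. If the smoothing density is concentrated enough, then
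\[
J_1^\Phi(0)=\int_{|z|\le M}\langle a,\Phi\rangle e^{-|z|^2/2}\,dz>0 .
\]
Choose $\rho$ so small that $(U,Z)$ is log-concave and $J_1^\Phi>0$ on $\{\|u\|\le\rho\}$. By Lemmas \ref{lem:tilt} and \ref{lem:field}, the field $R(g)=\varepsilon^{-1}U+Z(g)$ comes from a regular problem. It satisfies
\[
\varepsilon\Phi(R)=U+\varepsilon\Phi(Z),\qquad\varepsilon R(e)=U+\varepsilon Z(e).
\]

For $b(z)=z(h)$, the function $J_1^b$ does not depend on $h$, because $w$ is shift-invariant. Its average over $h$ is zero, so it vanishes. Applying \eqref{eq:first} twice gives
\[
\varepsilon^d\big(\V(\Phi(R))-\V(R(e))\big)=\varepsilon\int\lambda J_1^\Phi\,du+O(\varepsilon^2),
\]
which is positive for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rot}]
(a) The first comparison is Theorem \ref{thm:peak}. The second is Lemma \ref{lem:double} with $\nu=\mu_{C_m}$ and $h$ the rotation by $\pi/m$.

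(b) Identify $G$ with $\R/2\pi\mathbb Z$, and translate $\nu$ so that its support $\{\theta_1,\dots,\theta_m\}$ contains $0$. Suppose the subgroup $\Lambda$ generated by the support is not of the form $C_{2^j}$. Then $\Lambda$ either maps onto $\mathbb Z$, or is cyclic of an order with an odd prime factor. In both cases there is a homomorphism $\chi$ from $\Lambda$ onto the $p$th roots of unity for some odd prime $p$. As before, $c=\int\chi\,d\nu$ has $|c|<1$.

Take $T\ge T_p$, the Euclidean norm, any $1\le k<n$, and $(U,Z)$ from Lemma \ref{lem:pair}. By (ii), we can fix $\varepsilon$ with $\V(U+\varepsilon cZ)>\V(U+\varepsilon Z)$. For $j\in\mathbb Z$, set
\[
R^j(\theta)=e^{-ipj\theta}U+\varepsilon e^{ij\theta}Z .
\]
This field is log-concave, isotropic by (i), and stationary under all of $\mathrm{SO}(2)$ by (iii). So it comes from a regular problem, and $R^j(0)=U+\varepsilon Z$.

The numbers $\chi(\theta_r)$ respect every integer relation among the $\theta_r$. By Kronecker's theorem, there is therefore a sequence of integers $j$ along which $e^{ij\theta_r}\to\chi(\theta_r)$ for each $r$. Since $\chi^p=1$, the bounded vectors $R^j_\nu$ converge uniformly to $U+\varepsilon cZ$ along this sequence. Hence $\V(R_\nu^j)>\V(R^j(0))$ for some $j$, and $\nu$ is not safe.
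\end{proof}

\end{document}
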